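# Answer Covering: The Limit of Knowledge Extraction in One-Layer Transformers with Several Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that has read a person's birthplace and employer should, after fine-tuning, return whichever one it is asked for. Xu and Chen (2025) studied knowledge extraction in a one-layer transformer with a single relation. They bounded the error by an exponentially small term once fine-tuning covers the relation's templates, and remarked that the analysis extends to several relations. We prove that the guarantee fails under the direct extension, already for two relations. With $L$ relations and distinct answers, held-out accuracy is at most $1/L+o(1)$, even after fine-tuning on all subjects but one. For an arbitrary fact table, we give an explicit lower bound on the error, within $1/L$ of the **missing mass of the fine-tuning answers**. It holds for full and low-rank fine-tuning. For a vanishing margin it also holds for training of unlimited duration. The bound is sharp: on regular corpora with sufficient template coverage, five steps of gradient descent from Gaussian initialization store every fact and attain it asymptotically. Finally, we give an instance where the bound is $1-1/L$, yet training the format embeddings on a single subject extracts every fact.

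## 1 Introduction

Language models learn facts from running text and are later fine-tuned to answer questions about them. Fine-tuning shows only a few of the facts, so its value lies in transfer to the others. This transfer can fail even when the facts have been memorized [1].

Xu and Chen [13] proposed an account of when it succeeds. Their transformer is pre-trained on sentences of the form *subject, relation template, answer*. It is then fine-tuned on questions of the form *subject, format token*. After pre-training, a subject activates both its templates and its answer. Fine-tuning teaches the format token to suppress the templates, which leaves the answer on top. With $n$ fine-tuning subjects, $K$ templates per fact and template set $\mathcal R$, their error bound is $|\mathcal R|\exp(-nK^2/(2|\mathcal R|^2))$.

Each subject in that analysis has one answer, and a footnote states that multiple relations can be handled too. But a subject with several relations activates several answers, and the format token must then choose among them. Deciding whether it can raises three difficulties.

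- **Unknown pre-training dynamics.** A lower bound should not depend on a particular learning-rate schedule.
- **Near ties.** A subject's answers may be stored with almost equal strength, so very small updates could decide the prediction.
- **Sharpness.** A matching example must follow attention and ReLU gates through both training phases.

We address two questions.

1. *How small can the extraction error be when subjects have several relations?*
2. *Does the obstruction lie in what pre-training stores or in what fine-tuning may change?*

Our contributions are as follows.

- **A lower bound for every fact table.** Consider a subject's questions whose answers never occur in fine-tuning. In expectation, at most $1+o(1)$ of them are answered correctly, whatever the template coverage.
- **Matching constructions.** Gradient descent attains this bound on regular corpora with sufficient template coverage. With reweighted examples, it comes within $1/L$ of the bound on every fact table and needs no template coverage.
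- **An answer-covering law.** With $A$ equally likely answers per relation, error $\epsilon_0$ takes $\Theta(A\log(1/\epsilon_0))$ fine-tuning subjects. With Zipfian answers, exponential decay is impossible.
- **A separation.** For one and the same pre-trained network, tuning the weights on $N-1$ subjects fails, while tuning the format embeddings on one subject succeeds.

### 1.1 Related Work

The closest work is [13]. We use its architecture and its observation that certain weights of non-label neurons can only decrease. We use none of its theorems. Its failure result requires $nK=\mathcal O(|\mathcal R|)$, whereas ours persists with arbitrarily many examples per template. Our lower bound is zero for one relation, so it does not contradict the theorem stated there.

Ghosal et al. [4] show that fine-tuning on weakly stored facts can draw attention away from the subject. Our obstruction is present even when storage is perfect and attention stays balanced. Nichani et al. [10] analyze the storage of facts with several relations, without a new question format. Vasudeva et al. [12] and Huang et al. [6] study fine-tuning for recall from in-context examples. The latter obtain polylogarithmic sample complexity with a fixed, constructed MLP. In both, the context identifies the relation.

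The principle that unseen tokens or token pairs receive little useful gradient appears in work on symbolic templates [3] and on the reversal curse [14]. In our setting the correct answer has been learned and has a large output, so that principle alone does not bound accuracy. Kalai and Vempala [8] relate hallucination to the Good–Turing estimate [5] of facts missing from pre-training. Here every tested fact occurs in pre-training. Our constructions use the idea that one gradient step writes an associative memory [2], and the last one is a form of prompt tuning [9, 11].

Empirically, request formats do transfer to new facts across several relations, and a shift of the hidden state can restore retrieval [7]. Our lower bound therefore identifies something that the model of [13] omits. We know of no earlier bound of this kind for that model.

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=z_+=\max\{z,0\}$. A token is identified with its embedding and with its output index. We call $\langle v,t\rangle$ the *$t$-coordinate* of $v$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

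## 2 Simplified One-Layer Transformer Architecture

We use the model of [13]. An input $X$ has token embeddings in $\mathbb R^d$ as its columns, with last column $X[-1]$.

**Self-attention.** With trainable $Z\in\mathbb R^{d\times d}$,
$$\alpha=\operatorname{softmax}\big(X^\top ZX[-1]/\sqrt d\big),\qquad x=X\alpha+X[-1].$$

**Multi-layer perceptron.** Each output $c\in[d]$ has a block of $m$ neurons $w_{c,i}$, which are the rows of a trainable matrix $W$. For a constant $\lambda>0$, put $v_{c,i}=\lambda w_{c,i}$. The outputs and predicted probabilities are
$$F_c=\frac1m\sum_{i=1}^m\sigma(\langle v_{c,i},x\rangle),\qquad \pi=\operatorname{softmax}(F).$$

## 3 Data

There are $N$ subjects $s_j$ and $L$ relations. Relation $\ell$ has its own templates $\mathcal R_\ell$, its own pool of answers and its own format token $p_\ell$. Let $\mathcal R=\bigcup_\ell\mathcal R_\ell$. A *fact table* gives subject $j$ an answer $f(j,\ell)$ for each relation. Subjects may share answers.

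There are also a context token $o$ and an ending token $\mathrm{end}$. As in [13], all embeddings are orthogonal. They have unit norm, except that $\|o\|^2=d$.

**Pre-training set $\mathcal P$.** Fact $(j,\ell)$ is written once with each template in a nonempty set $\mathcal B_{j\ell}\subseteq\mathcal R_\ell$. The sentence with template $r$ contributes three examples:
$$([o],\mathrm{end}),\qquad([o\ s_j],r),\qquad([o\ s_j\ r],f(j,\ell)).$$

**Fine-tuning set $\mathcal Q_J$.** Question $(j,\ell)$ is the example $([s_j\ p_\ell],f(j,\ell))$. Fine-tuning uses the questions of a set $J$ of $n$ subjects, where $1\le n<N$. All other questions are held out. Taking $L=1$ and distinct answers recovers the data of [13].

**Covered answers.** An answer is *covered* if it is a label in $\mathcal Q_J$. For $j\notin J$, let $U_j$ be the set of $\ell$ for which $f(j,\ell)$ is uncovered. Define
$$\mathsf M=\frac1{N-n}\sum_{j\notin J}\frac{|U_j|}{L},\qquad \Phi=\frac1{N-n}\sum_{j\notin J}\frac{(|U_j|-1)_+}{L}.$$
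Thus $\mathsf M$ is the missing mass of the fine-tuning answers, and $\mathsf M-1/L\le\Phi\le\mathsf M$.

## 4 Problem Setting

**Loss functions.** An example $e$ with label $y_e$ has loss $\mathcal L(e)=-\log\pi_{y_e}$. Its average over $\mathcal P$ is $\mathcal L_{\mathcal P}$. This is at least the conditional entropy $H$ of the label given the input. The extraction loss at margin $\gamma$ is
$$\mathcal L_{\rm ext}^\gamma=\frac1{(N-n)L}\sum_{j\notin J,\ \ell}\mathbb P\Big[F_{f(j,\ell)}\le\gamma+\max_{c\ne f(j,\ell)}F_c\ \text{ on question }(j,\ell)\Big].$$
The probability is over the initialization. The loss used in [13] is $\mathcal L_{\rm ext}=\mathcal L_{\rm ext}^0$.

**Training algorithms.** A *step* chooses coefficients $\theta_e\ge0$ and subtracts from $(W,Z)$ the gradient of $(m/\lambda^2)\sum_e\theta_e\mathcal L(e)$, with $\sigma'(0)=1$. Its *size* is $\sum_e\theta_e$. Gradient descent (GD) with learning rate $\eta$ has equal coefficients and size $\eta\lambda^2/m$. Minibatches and reweighting are also included. A *low-rank step* replaces each of the two matrix updates by a truncated singular value decomposition, of any rank.

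**Initialization.** The entries of $W^0$ and $Z^0$ are independent $\mathcal N(0,1/d)$ variables. We set
$$\nu=\lambda\sqrt{2\log(2md^3)/d}.$$

## 5 Limits of Post Fine-Tuning Generalization

**Theorem 1 (Lower bound).** *Fix any fact table, template sets, fine-tuning set $J$ and width $m$.*

1. *Train by any number of steps on $\mathcal P\cup\mathcal Q_J$, in any order, each putting total coefficient at most $h$ on $\mathcal Q_J$. Then*
$$\mathcal L^\gamma_{\rm ext}\ge(1-2/d)\,\Phi\qquad\text{for }\gamma=4\nu+4h\exp(2\nu)/d.$$
*If the embeddings are positive multiples of standard basis vectors, this also holds for AdamW with $\beta_1^2<\beta_2<1$, weight-decay multipliers in $[0,1]$ and learning rates at most $\eta$. In that case $\gamma=4\nu+2C_\beta\lambda\eta$, where $C_\beta$ depends only on $\beta_1,\beta_2$.*

2. *Let $B,\Lambda\ge1$. Pre-train by any fixed sequence of steps on $\mathcal P$. Suppose that afterwards, with probability at least $1-\delta$, we have $|\langle v_{c,i},s_k\rangle|\le B$ for all $c$, $i$ and $k\in J$. Fine-tune on $\mathcal Q_J$ by full or low-rank steps of total size at most $\Lambda$. Then*
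$$\mathcal L_{\rm ext}\ge\Phi-\varepsilon-\delta,\qquad \varepsilon=C_\lambda\sqrt{mL\log(2md)}\left(\frac{\Lambda}{\sqrt d}+\frac{m\Lambda(B+\Lambda)}{d}\right),$$
*where $C_\lambda$ depends only on $\lambda$.*

**Remark 1.** The schedule of [13] has $\Lambda=\tilde{\mathcal O}(N+|\mathcal R|)$. Its pre-training has total size $\tilde{\mathcal O}(N(N+|\mathcal R|))$, and each subject occurs in an $\mathcal O(1/N)$ fraction of the examples. Hence $B=\tilde{\mathcal O}(N+|\mathcal R|)$ with $\delta=2/d$. In the success regime of [13], the dimension condition gives $N+|\mathcal R|=\mathcal O(d^{1/3})$. For polylogarithmic width and constant $L$, we get $\varepsilon=\tilde{\mathcal O}(d^{-1/6})$ and $\gamma=\tilde{\mathcal O}(d^{-1/2})$.

The matching constructions use the following regime.

**Condition 1.** The data and $J$ are fixed, $d\to\infty$, and $m=\lceil\sqrt d\rceil$. For some $K\le3$, each subject has $|\mathcal B_{j\ell}|=K_j\in\{1,K\}$ for all $\ell$, and $K_j=K$ for $j\in J$.

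The two values of $K_j$ are the rare and frequent facts of [13]. Its dimension and width requirements hold for large $d$, but we choose our own learning rates.

Let $N(a,r)$ count the sentences with answer $a$ and template $r$. A corpus is *regular* if all nonzero $N(a,r)$ are equal. Every corpus with distinct answers is regular. Let $n_a$ and $n_r$ count the subjects in $J$ with answer $a$ and with template $r$, respectively, and put $n_{\max}=\max_a n_a$.

**Theorem 2 (Matching constructions).** *Under Condition 1, three pre-training steps give $\mathcal L_{\mathcal P}=H+o(1)$ with probability $1-o(1)$. On a regular corpus these are GD steps. The resulting model has the following properties.*

1. *For every fact table, one reweighted fine-tuning step gives $\mathcal L_{\rm ext}\le\mathsf M+o(1)$.*
2. *Suppose the corpus is regular and $n_r\ge1200KLn_{\max}$ for every template that occurs in it. Then two GD steps on $\mathcal Q_J$ give*
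$$\mathcal L_{\rm ext}=\Phi+o(1).$$
3. *Suppose answers are distinct and each relation has one template. Freeze $W$ and $Z$. Then one gradient step on $p_1,\dots,p_L$, using the questions of a single subject, gives $\mathcal L_{\rm ext}=o(1)$.*

The runs in Statements 1 and 2 fall under Statement 2 of Theorem 1 with $\varepsilon+\delta=o(1)$. The upper and lower bounds thus concern the same class of algorithms.

**Corollary 1.** *Let $L\ge2$, and consider training as in Statement 2 of Theorem 1 with $\varepsilon+\delta=o(1)$.*

1. *With distinct answers, $\mathcal L_{\rm ext}\ge1-1/L-o(1)$ for every $n<N$.*
2. *Fix $J$ and draw all answers independently, with probabilities $\mu_1,\mu_2,\dots$ within each pool. Put $q=\sum_i\mu_i(1-\mu_i)^n$. Then*
$$\mathbb E\,\mathsf M=q,\qquad \mathbb E\,\Phi=q-\frac{1-(1-q)^L}{L}\ge\frac{q^2}2.$$
3. *For $\mu$ uniform on $A\ge2$ answers and $0<\epsilon_0\le1/4$, expected error $\epsilon_0+o(1)$ requires $n=\Omega(A\log(1/\epsilon_0))$. Under Condition 1, this order suffices. For $\mu_i\propto i^{-z}$ with $z>1$, the expected error is at least $\Omega(n^{-2+2/z})-o(1)$.*

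**Answer covering.** A format token can promote or suppress an answer only through that answer's own neurons. Fine-tuning barely changes the neurons of uncovered answers. If a subject has one uncovered answer, the model can still find it by eliminating everything else. This is always the situation when $L=1$. Each further uncovered answer costs one error, and $\Phi$ counts these errors.

## 6 Mechanics of the Obstruction and the Construction

Three propositions, proved in the appendices, underlie the theorems. For a held-out subject $j$, define the *strength* of answer $a$ as
$$\Gamma_a=\frac1m\sum_i\sigma(\langle v_{a,i},s_j\rangle).$$

**Fine-tuning.** The format coordinates of an uncovered answer can only fall, and its ReLU gates close before they fall far.

**Proposition 1.** *In Statement 1 of Theorem 1, let $\Delta=2h\exp(2\nu)/d$, or $\Delta=C_\beta\lambda\eta$ for AdamW. With probability at least $1-2/d$, at all times and for every uncovered $a$, every $i$ and every $\ell$,*
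$$-\nu-\Delta\le\langle v_{a,i},p_\ell\rangle\le\nu.$$

Up to a small error, every question about a subject therefore ranks its uncovered answers by the same strengths. Near ties need a finer argument. They are decided by the initial format coordinates, which are independent of everything learned in pre-training.

For $\ell\in U_j$, let $\mathcal W_\ell$ be the event that, on question $(j,\ell)$, the answer $f(j,\ell)$ has strictly the largest output among the uncovered answers of $j$.

**Proposition 2.** *In Statement 2 of Theorem 1, fix $j\notin J$ with $U_j\neq\emptyset$. There are numbers $\psi_\ell\ge0$ with $|\mathbb P[\mathcal W_\ell]-\psi_\ell|\le\varepsilon+\delta$ and*
$$\mathbb P\Big[\max_{\ell\in U_j}\Gamma_{f(j,\ell)}>3\nu\text{ after pre-training}\Big]-\frac2d\ \le\ \sum_{\ell\in U_j}\psi_\ell\ \le\ 1.$$

**Pre-training.** Our schedule begins with two GD steps of size $d^{-0.7}$, which remove attention from $o$. The third step stores the facts. It uses $\theta_e=2\tau\omega_e$, where $\tau=8\log d$.

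For $e=([o\ s_j\ r],a)$, we set $\omega_e=N_{\min}/N(a,r)$, where $N_{\min}$ is the least nonzero count. For all other examples, $\omega_e=1$. Let $u_{j\ell}\in(0,3]$ be the sum of $\omega_e$ over the three-token examples of fact $(j,\ell)$. On a regular corpus, every $\omega_e=1$ and $u_{j\ell}=K_j$.

**Proposition 3.** *Under Condition 1, with probability $1-o(1)$, the pre-trained model has $\mathcal L_{\mathcal P}=H+o(1)$. Its outputs are $\tau$ times the following values, up to an additive $\tilde{\mathcal O}(d^{-0.2})$.*

| Input | Template of $j$ | Answer $a=f(j,\ell)$ | Any other answer $a$ |
|---|---|---|---|
| $[o\ s_j]$ | $4$ | $u_{j\ell}$ | $0$ |
| $[o\ s_j\ r]$ in $\mathcal P$ | $1$ | $\frac14u_{j\ell}+\frac94N_{\min}\mathbb I(N(a,r)>0)$ | $\frac94N_{\min}\mathbb I(N(a,r)>0)$ |
| $[s_j\ p_{\ell'}]$ | $1$ | $\frac14u_{j\ell}$ | $0$ |

*All remaining outputs on these inputs are $\mathcal O(\nu)$.*

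In Statement 2 of Theorem 2, the first fine-tuning step suppresses templates and promotes covered answers of the requested relation. The second suppresses covered answers of the other relations. Proposition 2 then gives the error.

## 7 Conclusions

With two or more relations, extraction in the model of [13] is limited by the answers seen in fine-tuning. Template coverage cannot push the error below $\Phi$, and GD can reach $\Phi$. In the instance of Theorem 2, Statement 3, a trainable format embedding removes the obstruction.

The results have limits. Exact attainment is proved for regular corpora with $K\le3$, sufficient template coverage and large $d$. For other fact tables a gap of at most $1/L$ remains. The bound for unlimited training concerns a small positive margin. Both lower bounds use the block-diagonal MLP and fixed format tokens orthogonal to the pre-training vocabulary. A theory that explains extraction of unseen answers across relations will have to relax some part of this setting.

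## Appendix A. Preliminaries

### A.1 Gradient computation

For an example $(X,y)$, define
$$\chi_{c,i}=\mathbb I(\langle v_{c,i},x\rangle\ge0),\qquad \bar v_c=\frac1m\sum_i\chi_{c,i}v_{c,i},\qquad G=\bar v_y-\sum_c\pi_c\bar v_c.$$
We call a neuron *active* if its gate $\chi_{c,i}$ is $1$. The vector $G$ is the negative gradient of the loss with respect to $x$. By the chain rule, an example with coefficient $\theta$ contributes
$$\theta\,(\mathbb I(c=y)-\pi_c)\,\chi_{c,i}\,x\quad\text{to }v_{c,i},\tag{1}$$
$$\frac{m\theta}{\lambda^2\sqrt d}\sum_{t\in X}\alpha_t\langle G,t-X\alpha\rangle\,t\,X[-1]^\top\quad\text{to }Z.\tag{2}$$

We use three facts repeatedly.

- The vector $x$ is a nonnegative combination of the input tokens, with coefficients summing to $2$.
- All $d$ outputs are nonnegative, so $\pi_c\le\exp(F_c)/d$.
- Truncating a singular value decomposition multiplies the matrix on the right by an orthogonal projection. It increases neither the row norms nor the Frobenius norm.

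### A.2 Initialization and monotonicity

Let $\mathcal E$ be the event that, for all neurons and all tokens $t,t'$,
$$|\langle v^0_{c,i},t\rangle|\le\nu\|t\|,\qquad |t^\top Z^0t'|\le(\nu/\lambda)\|t\|\|t'\|.$$
There are at most $d$ tokens, so Gaussian tails and a union bound give $\mathbb P[\mathcal E]\ge1-2/d$.

**Lemma 1.** *On $\mathcal E$, under any steps on $\mathcal P\cup\mathcal Q_J$, every neuron of an uncovered answer has $t$-coordinate at most $\nu$ whenever $t$ is a format token or a subject in $J$.*

*Proof.* No example containing such a token has an uncovered label. By (1), the loss derivative in this coordinate is always nonnegative, so the coordinate never increases. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 1

Work on $\mathcal E$. Let $v$ be a neuron of an uncovered answer $a$, and put $b=\langle v,p_\ell\rangle$. Lemma 1 gives $b\le\nu$. It also gives $F_a\le2\nu$ on $\mathcal Q_J$, and hence $\pi_a\le\exp(2\nu)/d$ there. By (1), a step lowers $b$ by at most $\Delta$.

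The derivative in $b$ is zero unless $v$ is active on some question $(k,\ell)$ with $k\in J$. Write $\alpha\in(0,1)$ for the attention on $s_k$. Activity means
$$\alpha\langle v,s_k\rangle+(2-\alpha)b\ge0,$$
which forces $b\ge-\nu$. So $b$ can fall only from a value of at least $-\nu$, and it stays at least $-\nu-\Delta$.

For AdamW, the token coordinates are the optimizer's coordinates. Nonnegative derivatives give a nonnegative first moment, and weight decay moves a coordinate toward zero. Thus the bound of Lemma 1 still holds, and a nonzero derivative still forces $b\ge-\nu$.

Put $\varrho=\beta_1/\sqrt{\beta_2}<1$. Let $g_1,\dots,g_T$ be the derivatives so far, with the last nonzero one at time $T_0$. By Cauchy–Schwarz,
$$\sum_{i\le T}\beta_1^{T-i}g_i\le\frac{\varrho^{T-T_0}}{\sqrt{1-\varrho^2}}\Big(\sum_{i\le T}\beta_2^{T-i}g_i^2\Big)^{1/2}.$$
The bias-corrected normalized update at time $T$ is therefore at most $\varrho^{T-T_0}/\sqrt{(1-\beta_2)(1-\varrho^2)}$. Summing from $T_0$, these updates lower $b$ by at most $C_\beta\lambda\eta$, where
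$$C_\beta^{-1}=(1-\varrho)\sqrt{(1-\beta_2)(1-\varrho^2)}.$$
Weight decay preserves any negative lower bound, so the claim follows. ∎

### B.2 Proof of Statement 1 of Theorem 1

Fix a time and $j\notin J$. Let $\alpha$ be the attention on $s_j$ in question $(j,\ell)$. By Proposition 1, each uncovered answer $a$ satisfies
$$\alpha\Gamma_a-2(\nu+\Delta)\le F_a\le\alpha\Gamma_a+2\nu.$$
If $U_j\neq\emptyset$, choose $\ell^*\in U_j$ maximizing $\Gamma_{f(j,\ell^*)}$. For each other $\ell\in U_j$, question $(j,\ell)$ has
$$F_{f(j,\ell)}-F_{f(j,\ell^*)}\le4\nu+2\Delta=\gamma.$$
This gives $(|U_j|-1)_+$ errors at margin $\gamma$. Averaging over $j$ proves the claim. ∎

### B.3 Proof of Proposition 2

Let $\mathcal U$ be the set of uncovered answers of $j$. For $a\in\mathcal U$, let $b_{a,i}$ be the $s_j$-coordinate of $v_{a,i}$ after pre-training, and let $g^\ell_{a,i}=\langle v^0_{a,i},p_\ell\rangle$.

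By (1) and (2), pre-training neither reads nor changes the format coordinates, and it leaves $Zp_\ell$ unchanged. Hence, conditionally on $b$, every $g^\ell$ has the same law $\mathcal N(0,(\lambda^2/d)I)$. Define
$$\Psi_a(g)=\frac1m\sum_i\sigma(b_{a,i}+3g_{a,i}).$$
Let $\mathcal D_\ell$ be the set of $g$ for which $f(j,\ell)$ is the unique maximizer of $\Psi_a(g)$ over $a\in\mathcal U$. Put $\psi_\ell=\mathbb P[g^\ell\in\mathcal D_\ell]$.

**The sum of the $\psi_\ell$.** The sets $\mathcal D_\ell$ are disjoint, so $\sum_\ell\psi_\ell$ is the probability that the maximizer is unique. In particular, it is at most $1$.

Given $b$, the variables $\Psi_a(g)$ are independent. None has a positive atom, because $\Psi_a$ is strictly increasing along the all-ones direction wherever it is positive. A positive maximum is thus almost surely unique. On $\mathcal E$ we have $\Psi_a(g^\ell)\ge\Gamma_a-3\nu$, which gives the lower bound on the sum.

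It remains to compare $\mathbb P[\mathcal W_\ell]$ with $\psi_\ell$. We may assume $\varepsilon<1$. Put
$$\rho=\frac{6\Lambda}d,\qquad\kappa=\frac{\nu}{\lambda\sqrt d}+\frac{m\Lambda(B+\Lambda)}{\lambda^2d}.$$
For large enough $C_\lambda$, we then have $\nu,\rho,\kappa\le1/4$. Work on the event that both $\mathcal E$ and the bound $B$ hold.

**Uncovered neurons move by at most $\rho$.** Suppose this is true up to some fine-tuning step. Lemma 1, applied to pre-training, gives $F_a\le2\nu+2\rho\le1$ on $\mathcal Q_J$ for uncovered $a$. Hence $\pi_a\le3/d$. By (1), a full or low-rank step of size $h$ moves each neuron of $a$ by at most $6h/d$ in norm. Summing the step sizes completes the induction.

**Attention stays within $\kappa$ of $1/2$.** Every neuron moves by at most $2\Lambda$, so $|\langle v_{c,i},s_k-p_\ell\rangle|\le3(B+\Lambda)$ for $k\in J$. On question $(k,\ell)$, the sum in (2) equals
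$$\alpha(1-\alpha)\langle G,s_k-p_\ell\rangle\,(s_k-p_\ell)p_\ell^\top.$$
Its Frobenius norm is at most $\frac32\sqrt2(B+\Lambda)$.

For any subject $s$, the score difference $(s-p_\ell)^\top Zp_\ell/\sqrt d$ therefore changes by at most $3m\Lambda(B+\Lambda)/(\lambda^2d)$. Its initial magnitude is at most $2\nu/(\lambda\sqrt d)$. The logistic function is $1/4$-Lipschitz, so
$$|\alpha-1/2|\le\kappa\quad\text{on every question, throughout fine-tuning.}\tag{3}$$

**Gaussian comparison.** Consider question $(j,\ell)$ after fine-tuning. We have $\alpha\ge1/4$ and $|(2-\alpha)/\alpha-3|\le16\kappa$. Hence, for $a\in\mathcal U$,
$$\big|\langle v_{a,i},x\rangle/\alpha-b_{a,i}-3g^\ell_{a,i}\big|\le16\kappa\nu+8\rho\le3\xi,\qquad \xi:=6\kappa\nu+3\rho.$$
Let $z$ be the deterministic vector equal to $\xi$ on the block of $f(j,\ell)$ and $-\xi$ on the other blocks. Monotonicity of $\sigma$ gives
$$g^\ell-z\in\mathcal D_\ell\ \Longrightarrow\ \mathcal W_\ell\ \Longrightarrow\ g^\ell+z\in\mathcal D_\ell.$$
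These implications fail with probability at most $\delta+2/d$.

Condition now on $b$ alone. By Pinsker's inequality, the total variation distance between $g^\ell\pm z$ and $g^\ell$ is at most $\|z\|\sqrt d/(2\lambda)$. Consequently,
$$|\mathbb P[\mathcal W_\ell]-\psi_\ell|\le\frac{\xi\sqrt{mLd}}{2\lambda}+\frac2d+\delta\le\varepsilon+\delta.\qquad∎$$

### B.4 Proofs of Statement 2 of Theorem 1 and Corollary 1

For $\ell\in U_j$, a correct answer requires $\mathcal W_\ell$. By Proposition 2, the expected number of errors on subject $j$ is at least $(|U_j|-1)_+-L(\varepsilon+\delta)$. Averaging proves Statement 2.

With distinct answers, $|U_j|=L$, which gives the first part of the corollary. With independent answers, $|U_j|$ is binomial with parameters $L$ and $q$. The second part follows from
$$(|U_j|-1)_+=|U_j|-1+\mathbb I(U_j=\emptyset)\ge|U_j|(|U_j|-1)/L.$$
For uniform answers, $q=(1-1/A)^n$. The inequality $q^2/2\le\epsilon_0$ is necessary, and $q\le\epsilon_0$ suffices by Theorem 2. For Zipfian answers,
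$$q\ge\frac12\sum_{i:\,\mu_i\le1/(2n)}\mu_i=\Omega(n^{-1+1/z}).\qquad∎$$

## Appendix C. Proofs for the pre-training phase

We prove Proposition 3. In this appendix and the next, constants may depend on $\lambda$ and on the fixed data. Estimates are uniform over neurons and outputs. A quantity is *negligible* if its magnitude is $\exp(-d^{\Omega(1)})$.

Write $S(t,t')=t^\top Zt'/\sqrt d$ for an attention score. By (2), an example that contains $t$ and ends in a unit token $t'$ changes this score by
$$\frac{m\theta\|t\|^2}{\lambda^2d}\,\alpha_t\langle G,t-X\alpha\rangle.\tag{4}$$
The input $[o]$ does not change $Z$.

### C.1 Activation patterns at initialization

Call a neuron *positive* if $\langle v^0,o\rangle\ge d^{-0.1}$ and *negative* if $\langle v^0,o\rangle\le-d^{-0.1}$. To the inputs $[o\ s_j]$, $[o\ s_j\ r]$ and $[s_j\ p_\ell]$, associate the respective vectors
$$\bar x=2s_j,\qquad\bar x=\tfrac12s_j+\tfrac32r,\qquad\bar x=\tfrac12s_j+\tfrac32p_\ell.$$
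Call a neuron *exceptional* if $|\langle v^0,\bar x\rangle|\le d^{-0.7}\log d$ for one of these finitely many vectors. This has probability $\tilde{\mathcal O}(d^{-0.2})$.

Since $m\ge\sqrt d$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, every block has the following properties.

- Positive and negative neurons each form a fraction $1/2+o(1)$.
- Exceptional neurons form a fraction $\tilde{\mathcal O}(d^{-0.2})$.
- Each joint sign pattern of the numbers $\langle v^0,\bar x\rangle$ has frequency within $d^{-0.2}$ of its Gaussian probability.

Standard Gaussian norm bounds also give $\max_{c,i}\|v^0_{c,i}\|\le2\lambda$ and $\|Z^0\|_{\rm op}\le3$ with probability $1-o(1)$. From now on we work on these events and on $\mathcal E$.

### C.2 The first two steps

Put $D=d^{0.3}$. Each of these steps changes a unit-token coordinate by $\mathcal O(d^{-0.7})$ and an $o$-coordinate by $\mathcal O(D)$. Unit-token coordinates thus remain $\mathcal O(\nu)$.

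**Step 1.** All scores are $o(1)$. On the three types of example, the coefficient of $o$ in $x$ is therefore $\beta_e+o(1)$, with $\beta_e=2,\frac12,\frac13$ respectively. Positive neurons are active on every example, and negative neurons on none. All outputs are $\mathcal O(\sqrt{\log d})$, so $\pi_c\le d^{-1+o(1)}$.

Let $b_c$ be the average of $\beta_e\mathbb I(y_e=c)$ over $\mathcal P$. Then $b_{\rm end}=2/3$, and $b_c\le1/6$ for every other $c$. By (1), a positive neuron of block $c$ now has $o$-coordinate $(b_c+o(1))D$. Negative neurons do not move. By (4), scores with key $o$ change by $\tilde{\mathcal O}(d^{-0.2})$ and the others by $\tilde{\mathcal O}(d^{-1.2})$.

**Step 2.** Attention is still uniform up to $o(1)$, and negative neurons are still inactive. On every example,
$$\langle\bar v_c,o\rangle=(b_c/2+o(1))D,\qquad F_c=\beta_e(b_c/2+o(1))D.$$
Hence $1-\pi_{\rm end}$ is negligible.

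On examples of length two or three, $\langle G,o\rangle=-\Theta(D)$, while the unit-token coordinates of $G$ are $\mathcal O(\nu)$. By (4), $S(o,t')$ falls by $\Theta(md^{-0.7}D)=\Theta(d^{0.1})$ for every subject or template $t'$ in the corpus. Scores between unit tokens remain $\mathcal O(d^{-0.9})$. On these examples, attention to $o$ is now negligible, and the other coefficients of $x$ are within $\mathcal O(d^{-0.9})$ of those of $\bar x$.

The positive neurons of $\mathrm{end}$ now have $o$-coordinate
$$\big(\tfrac23-\tfrac16-\tfrac19+o(1)\big)D=\big(\tfrac7{18}+o(1)\big)D.$$
In every other block, positive neurons have $o$-coordinate at most $(\frac13+o(1))D$. So on input $[o]$, the output $\mathrm{end}$ leads by $\Omega(D)$.

### C.3 The third step

The examples $([o],\mathrm{end})$ now contribute negligibly. Let $\mathcal P'$ be the set of remaining examples. On $\mathcal P'$, all outputs are $\mathcal O(\nu)$, so $\pi_c=\mathcal O(1/d)$.

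By (1) and (4), the $o$-coordinates and the scores with key $o$ change negligibly. Other scores change by $\tilde{\mathcal O}(1/d)$. The conclusions of Step 2 about attention and about the input $[o]$ therefore persist.

For $e\in\mathcal P'$, let $\chi_i(e)$ be the gate of neuron $(y_e,i)$ on $e$ during this step. Unless the neuron is exceptional,
$$\chi_i(e)=\mathbb I(\langle v^0_{y_e,i},\bar x_e\rangle\ge0).$$
By (1), for every unit token $t$,
$$\langle v_{c,i},t\rangle=\langle v^0_{c,i}+v^*_{c,i},t\rangle+\mathcal O(d^{-0.7}),\qquad v^*_{c,i}:=2\tau\sum_{e\in\mathcal P':\,y_e=c}\omega_e\chi_i(e)\bar x_e.\tag{5}$$

Each $\chi_i(e)$ has average $1/2+\tilde{\mathcal O}(d^{-0.2})$ over $i$, and each $v^*_{c,i}$ has nonnegative coordinates. So for any bounded nonnegative combination $x$ of unit tokens,
$$\frac1m\sum_i\sigma(\langle v_{c,i},x\rangle)=\tau\sum_{e\in\mathcal P':\,y_e=c}\omega_e\langle\bar x_e,x\rangle+\tilde{\mathcal O}(d^{-0.2}).\tag{6}$$
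If $c$ is not a label in $\mathcal P'$, the left side is $\mathcal O(\nu)$.

On questions, attention is $1/2+\tilde{\mathcal O}(1/d)$, since $Zp_\ell=Z^0p_\ell$. The weights of the examples with answer $a$ and template $r$ sum to $N_{\min}$ whenever such examples exist. Substituting the vectors $\bar x$ into (6) now gives the table.

On $[o\ s_j]$, the templates of $j$ agree up to $o(1)$ and lead every other output by at least $\tau-o(1)$. On $[o\ s_j\ r]$, the correct answer leads the finitely many other answers and templates by $\Omega(\tau)$, and all remaining outputs by at least $2\tau$. Since $d\exp(-\tau)\to0$, each predicted distribution tends to the empirical conditional distribution. Thus $\mathcal L_{\mathcal P}=H+o(1)$. ∎

## Appendix D. Proofs for fine-tuning

By Proposition 3, at the start of fine-tuning every training question $(k,\ell)$ has
$$\pi_r=\frac{1+o(1)}{KL}\ \text{ for each template }r\text{ of }k,\qquad\pi_c=\mathcal O(d^{-2})\ \text{ otherwise.}\tag{7}$$

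In D.1 and D.2, both $B$ and $\Lambda$ are $\mathcal O(\log d)$, so $\varepsilon=\tilde{\mathcal O}(d^{-1/4})$. By (3), replacing $x$ by $\bar x$ on a question changes preactivations by $\tilde{\mathcal O}(d^{-1/2})$ at all times. By (1), the $s_j$-coordinates stay fixed for $j\notin J$.

### D.1 Proof of Statement 1 of Theorem 2

Give coefficient $\tau/n_a$ to each training question with answer $a$.

Consider such a question $(k,\ell)$. By (5), a non-exceptional neuron of $a$ is active on it exactly when $\langle v^0,s_k+3t\rangle\ge0$ for some $t\in\mathcal B_{k\ell}\cup\{p_\ell\}$. The active fraction is therefore $\varphi+o(1)$, where $\varphi\ge1/2$ depends only on $K$.

Now take a held-out question $(j,\ell)$. Before the step, all its preactivations are at least $-o(1)$. Its vector $\bar x$ has inner product $9/4$ with those of the training questions of relation $\ell$, and $0$ with the others. By (1) and (7), the step raises the output of every covered answer of relation $\ell$ by $(9\varphi/4+o(1))\tau$. No other output rises by more than $o(1)$.

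If $f(j,\ell)$ is covered, its output becomes $(9\varphi/4+u_{j\ell}/4+o(1))\tau$. Since $9\varphi/4>1$, every competitor has output at most $(9\varphi/4+o(1))\tau$. So all held-out questions with covered answers are answered correctly. ∎

### D.2 Proof of Statement 2 of Theorem 2

In both steps, give every training question the coefficient $\theta=\log d/(25n_{\max})$. Put $T_j=\tau K_j/4\ge2\log d$. By (1), one step raises any output on any question by at most
$$\theta\big(\tfrac94n_{\max}+\tfrac14\big)+o(1)\le0.1\log d+o(1).\tag{8}$$

**The first step suppresses templates.** Fix a template $r$ in the corpus. For its neuron $i$, let $Y_i$ count the examples $e=([o\ s_k],r)$ with $k\in J$ and $\chi_i(e)=1$. The neuron is active on all questions of these subjects. By (1) and (7), each of its format coordinates falls by at least $\theta Y_i/(KL)$.

Under the Gaussian sign law, $Y_i$ is binomial with parameters $n_r$ and $1/2$. By Chebyshev's inequality and C.1, the fraction of neurons with $Y_i<n_r/4$ is at most $4/n_r+o(1)\le1/300+o(1)$.

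All preactivations of block $r$ on questions are at most $2\tau+o(1)$, by (5). When $Y_i\ge n_r/4$, they are now at most
$$2\tau-\frac{3\theta n_r}{8KL}+o(1)\le(16-18)\log d+o(1)<0.$$
Thus every template has output at most $0.1\log d$ on every question. This remains true after the second step, because templates are never fine-tuning labels.

**Probabilities in the second step.** On a training question $(k,\ell)$, (7) and (8) place the outputs of all $L$ answers of $k$ in
$$[\,T_k-o(1),\ T_k+0.1\log d+o(1)\,].$$
All other outputs are at most $0.1\log d+o(1)$. Hence each answer of $k$ has probability $\Omega(d^{-0.1})$, and each other output has probability $\mathcal O(d^{-1.9})$.

**Final outputs.** Fix a held-out question $(j,\ell)$. Every output other than the answers of $j$ is at most $0.2\log d+o(1)$. For an answer $a=f(j,\ell')$, there are three cases.

*Case 1: $a$ is uncovered.* Its neurons move by $\tilde{\mathcal O}(1/d)$, by B.3. Hence $F_a=T_j+\tilde{\mathcal O}(d^{-0.2})$.

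*Case 2: $a$ is covered and $\ell'=\ell$.* The first step raises the $p_\ell$-coordinate by at least $(3/2-o(1))\theta$ on a fraction at least $1/2-o(1)$ of its neurons. Negative contributions to this coordinate come only from subjects that do not have answer $a$. These are $\tilde{\mathcal O}(d^{-1.9})$ in both steps. All preactivations started at $-o(1)$ or above, so $F_a\ge T_j+(9/8-o(1))\theta$.

*Case 3: $a$ is covered and $\ell'\ne\ell$.* Its $p_\ell$-coordinates never rise. Choose $k\in J$ with $f(k,\ell')=a$, and pre-training examples $e,e'$ with label $a$ and subjects $j,k$.

Since $\langle\bar x_e,\bar x_{e'}\rangle\ge0$, the two Gaussian signs are both positive with probability at least $1/4$. So a fraction at least $1/4-o(1)$ of the neurons have $\chi_i(e)=\chi_i(e')=1$. After the first step, these neurons have preactivation at least $\tau/2-o(1)$ on both $(j,\ell)$ and $(k,\ell)$.

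In the second step, question $(k,\ell)$ lowers their $p_\ell$-coordinates by $\Omega(d^{-0.1})$. This dominates the $\tilde{\mathcal O}(d^{-0.2})$ error in Proposition 3, so $F_a\le T_j-\Omega(d^{-0.1})$.

**Counting errors.** With probability $1-o(1)$, question $(j,\ell)$ is therefore correct whenever $\ell\notin U_j$. For $\ell\in U_j$, it is correct exactly when $\mathcal W_\ell$ occurs.

By (6), each answer of $j$ has pre-trained strength $\tau K_j/2+o(1)>3\nu$. If $U_j\ne\emptyset$, Proposition 2 gives $\sum_{\ell\in U_j}\mathbb P[\mathcal W_\ell]=1+o(1)$. The expected number of errors on subject $j$ is thus $(|U_j|-1)_++o(1)$. ∎

### D.3 Proof of Statement 3 of Theorem 2

Let $r_\ell$ be the template of relation $\ell$, and let $k\in J$ be the training subject. Update each $p_\ell$ by one gradient step on question $(k,\ell)$ with learning rate $4/(27\tau)$.

Appendix C gives $\|v_{c,i}-v^*_{c,i}\|=\mathcal O(1)$ and $\|Z\|_{\rm op}=\mathcal O(d^{0.1})$. For embeddings of bounded norm, attention on a question is therefore $1/2+\mathcal O(d^{-0.4})$, and its gradient in $p_\ell$ has norm $\mathcal O(d^{-0.4})$.

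Since $\|G\|=\mathcal O(\tau)$, the negative loss gradient in $p_\ell$ is $\frac32G+o(1)$. After the update, question $(j,\ell)$ has
$$x=\tfrac12s_j+\tfrac32p_\ell+\frac{G}{3\tau}+o(1),$$
where $p_\ell$ is the original embedding and $G$ is evaluated on question $(k,\ell)$.

We compute $G$ from (5). In the block of $f(j',\ell')$, a fraction $1/2+o(1)$ of the neurons have $v^*=\tau(s_{j'}+3r_{\ell'})$, and the rest have $v^*=0$. Hence
$$\bar v_{f(k,\ell)}=\tfrac\tau2(s_k+3r_\ell)+o(\tau).$$

A template neuron has $v^*=4\tau\sum_{j'\in I}s_{j'}$ for some $I\subseteq[N]$. Across the block, $I$ is asymptotically uniform, and the neuron is active whenever $k\in I$. The $s_{j'}$-coordinate of $\bar v_r/\tau$ thus lies in $[1,2]$ up to $o(1)$, and it equals $2+o(1)$ for $j'=k$. By (7),
$$G/\tau=\tfrac32r_\ell-\sum_{j'}b_{j'}s_{j'}+o(1)\qquad\text{with all }b_{j'}\in[1,2].$$

Substituting into $x$ gives the following bounds on $F_c/\tau$, up to $o(1)$.

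- The correct answer has at least $\frac12(\frac12+\frac32-\frac23)=\frac23$.
- Other answers of relation $\ell$ have at most $\frac12(\frac32-\frac13)=\frac7{12}$.
- Answers of other relations have at most $\frac12(\frac12-\frac13)=\frac1{12}$.
- Templates have at most $\frac12\cdot4(\frac12-\frac13)=\frac13$, since only neurons with $j\in I$ contribute.
- All remaining outputs have value $0$.

So with probability $1-o(1)$, every held-out question is answered correctly. ∎
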